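# The Sample Complexity of Q-Measure-Learning: A Sharp Lower Bound for Every Stepsize Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-Measure-Learning (Wang, 2026a) estimates an action-value function on a continuous state space as a ratio of two kernel sums, and it is known to converge almost surely. We determine how fast it can converge. Let $H$ be the effective horizon, $\tau$ the mixing time, $\sigma$ the bandwidth and $d$ the state dimension. For long horizons, every non-increasing stepsize schedule needs order $\tau\sigma^{-d}H^5\varepsilon^{-2}$ transitions to reach sup-norm accuracy $\varepsilon$ in the worst case. This holds even with two actions and constant rewards, and averaging the clipped iterates gains at most logarithmic factors. We prove a matching upper bound up to logarithms. The exponent 5 exceeds the sharp exponent 4 of Q-learning, and the loss comes from the algorithm's normalization: giving both kernel sums the same weights lowers the exponent to 4, and to 3 when values have bounded span. We also find the sample complexity when the bandwidth is tuned as well.

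## 1 Introduction

We consider discounted reinforcement learning on a continuous state space, with data from one trajectory of a behavior policy. For this setting, Wang (2026a) proposed Q-Measure-Learning. The algorithm keeps a signed measure $\nu_n$ of past Bellman targets and the empirical measure $\mu_n$ of the trajectory. It smooths both with a Gaussian kernel and reports their ratio $q_n$. Wang proved that $q_n$ converges almost surely to a smoothed fixed point $q^*$, and bounded the distance from $q^*$ to $Q^*$. That convergence theorem has no rate. We ask for the best rate that any choice of stepsizes could give.

The answer depends on a particular feature of the design. The measure $\nu_n$ forgets the past at a rate $\alpha_n$ chosen by the user, while $\mu_n$ weights all samples equally. Hence $q_n(z)$ is a weighted sum of targets whose weights add up to one only approximately. If $\alpha_n\gg1/n$, their sum fluctuates by about $\sqrt{M\alpha_n}$, where $M=\tau\sigma^{-d}$.

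Heuristically, this has the following cost. Targets have size $H=1/(1-\gamma)$, so $q_n$ fluctuates by $H\sqrt{M\alpha_n}$ even when $Q^*$ is constant. Maximizing over actions turns the fluctuation into a bias, and $H$ Bellman backups accumulate the bias to $H^2\sqrt{M\alpha_n}$. Removing the initial error requires $\alpha_n\gtrsim H/n$. These two constraints suggest an error of order $\sqrt{MH^5/n}$.

We prove that this order is correct and that no schedule avoids it. The paper proceeds as follows.

- In Section 3, we construct constant-reward instances and derive a drift inequality for the mass of the Q-measure.
- In Section 4, we prove the lower bound. It covers all non-increasing stepsizes and all sample sizes, and it loses no logarithmic factor for the last iterate.
- In Section 5, we prove a matching upper bound. The same proof shows that reweighting $\mu_n$ saves a factor $H$ of samples in general, and $H^2$ when $q^*$ has bounded span.
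- In Section 6, we tune the bandwidth too. For $\beta$-Hölder $Q^*$, the sample complexity is $\widetilde\Theta(\tau H^{5+d/\beta}\varepsilon^{-2-d/\beta})$.

### 1.1 Related work

Wang (2026b) obtains $\widetilde O(n^{-1/2})$ upper bounds for different recursions, in a framework that includes a density version of Q-Measure-Learning. We know of no earlier finite-sample lower bound for the original algorithm.

The closest lower bound is for tabular Q-learning. Li et al. (2024) use maximization bias (Thrun and Schwartz, 1993; van Hasselt, 2010) to show that constant and rescaled linear stepsizes need order $H^4\varepsilon^{-2}$ samples, up to logarithms. They also show that this many suffice, improving the $H^5$ bound of Wainwright (2019). On one trajectory, $\widetilde O(H^4/(\mu_{\min}\varepsilon^2)+\tau/\mu_{\min})$ transitions suffice for $\varepsilon\le1$ (Peng, 2026). With $\sigma^d$ in the role of $\mu_{\min}$, our lower bound exceeds the leading term by a factor $\tau H$.

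We take from Li et al. the idea of accumulating the bias of tied actions. In their instances the noise comes from transitions between states of different value. In ours, all states have the same value and the algorithm creates the noise itself. The slowness of the stepsize $1/n$ goes back to Szepesvári (1997).

Kernel-based reinforcement learning (Ormoneit and Sen, 2002) and nearest neighbor Q-learning (Shah and Xie, 2018; Zhao and Lai, 2023) use weights that sum to one. For Lipschitz rewards and transition densities, the online method of Zhao and Lai needs $\widetilde O(H^{d+3}\varepsilon^{-d-2})$ samples. In regression, Slaoui (2016) studies kernel ratio estimators whose numerator and denominator have separate stepsizes.

Our upper bounds use stepsizes of the form in Jin et al. (2018). They rest on a deterministic envelope that is quadratic in the optimal value. Peng (2026) uses deterministic envelopes and a quadratic variance certificate in the tabular case.

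## 2 Notations and Assumptions

Let $\mathbb X\subset[0,1]^d$ be compact, let $\mathbb A$ be finite, and put $\mathbb Z=\mathbb X\times\mathbb A$. A Markovian behavior policy generates the chain $Z_n=(X_n,A_n)$, whose kernel is $P_b$. We write $\|\cdot\|$ for the sup norm, $\operatorname{sp}(q)=\max q-\min q$, and $\Pi$ for clipping to $[-H,H]$. Positive constants $c,C$ may change between lines and depend only on $d$, unless stated otherwise.

The following assumptions are those of Wang (2026a), with the mixing time made explicit.

**Assumption 1** (Rewards and dynamics). The reward $R_{n+1}\in[-1,1]$ is a random function of $(Z_n,X_{n+1})$. These functions are i.i.d. and independent of the chain, and the mean reward $r$ is continuous. The next state is a continuous function of $Z_n$ and of i.i.d. Euclidean noise.

**Assumption 2** (Mixing). For an integer $\tau\ge1$, we have $|P_b^\tau(z,O)-P_b^\tau(z',O)|\le1/2$ for all $z,z'$ and all Borel sets $O$.

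Thus there is a unique stationary law $\mu_b$, and $|P_b^{i\tau}(z,O)-\mu_b(O)|\le2^{-i}$.

For $z=(x,a)$ and $z'=(x',a')$, let $\mathsf d(z,z')^2=|x-x'|^2+\mathbf 1\{a\ne a'\}$ and $\kappa=\exp(-\mathsf d^2/(2\sigma^2))$. Define
$$c_\mu(z)=\int\kappa(z,u)\,\mu(du),\qquad c_\wedge=\min_zc_{\mu_b}(z),\qquad \mathcal Kf(z)=\frac{\int\kappa(z,u)f(u)\,\mu_b(du)}{c_{\mu_b}(z)}.$$
Let $\mathcal T$ be the Bellman optimality operator. The fixed points $Q^*=\mathcal TQ^*$ and $q^*=\mathcal K\mathcal Tq^*$ are both bounded by $H$.

**Definition 1.** The class $\mathfrak M_\tau$ consists of the instances, with any initial law, that satisfy Assumptions 1–2 and the following conditions:

- $\mathbb A=\{-1,1\}$ and $\mathbb X=[0,s]^d$ for some $s\in(0,1]$;
- $\mu_b$ has density in $[1/2,3/2]$ with respect to the uniform law on $\mathbb Z$.

On this class, $c_\wedge\ge c\min\{1,\sigma/s\}^d\ge c\sigma^d$ for $\sigma\le1$.

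### 2.1 The Algorithm

A *schedule* is a deterministic non-increasing sequence $\alpha_n\in(0,1]$. (Assumption 4 of Wang (2026a) reads "non-decreasing", but its summability conditions and its proof require non-increasing.) Put $w_{n,j}=\alpha_j\prod_{i=j+1}^n(1-\alpha_i)$, so that $\sum_jw_{n,j}\le1$. Q-Measure-Learning starts from $q_0=0$ and computes
$$Y_j=R_j+\gamma\max_a\Pi q_{j-1}(X_j,a),\qquad q_n(z)=\frac{\sum_{j=1}^nw_{n,j}Y_j\,\kappa(z,Z_{j-1})}{c_{\mu_n}(z)},\qquad \mu_n=\frac1{n+1}\sum_{i=0}^n\delta_{Z_i}.\tag{2.1}$$
We measure the error of $\Pi q_n$, which is never larger than the error of $q_n$.

## 3 Constant-Reward Instances and Their Drift

Throughout Sections 3 and 4, $\sigma\le1$ and every reward equals $-1$. Hence $q^*=Q^*=-H$.

### 3.1 Construction

Given $M\in[1,\tau\sigma^{-d}]$, set
$$B=\min\{M,\sigma^{-d}\},\qquad p=B/M\in[1/\tau,1],\qquad s=\sigma B^{1/d}\in[\sigma,1].$$
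Let $U$ be the uniform law on $\mathbb X=[0,s]^d$.

The *block model* with parameter $M$ generates data as follows.

1. Time $0$ is a refresh time. Each later time is a refresh time independently with probability $p$.
2. At a refresh time, we draw $X_k\sim U$ and an independent uniform sign $S_k$. At other times, $(X_k,S_k)$ stays unchanged.
3. The action is $A_k=S_kJ_k$, where the $J_k$ are independent signs with $P(J_k=1)=3/4$.

Let $t(k)$ be the last refresh time up to and including $k$. A *block* is a set of times that share a value of $t(\cdot)$. We also use the *point model*, in which $X_k=0$ and the actions are independent uniform signs.

**Lemma 1.** For either model and every $n$, the law of $(Z_0,\dots,Z_n)$ is a weak limit of laws generated by instances in $\mathfrak M_\tau$ with reward $-1$.

*Proof.* For the block model, let $X_0\sim U$ and $X_{k+1}=(1-W')X_k+W'W''$, with fresh $W'\sim\mathrm{Bernoulli}(p)$ and $W''\sim U$ at each step. Let the policy play $\mathsf s_i(x)=(-1)^{\lfloor2ix_1/s\rfloor}$ with probability $3/4$. The stationary density takes the values $1/2$ and $3/2$, and Assumption 2 holds because $(1-p)^\tau\le1/2$. For $X\sim U$, the pair $(X,\mathsf s_i(X))$ converges weakly to $(X_0,S_0)$ as $i\to\infty$. The claim follows because the draws in different blocks are independent.

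For the point model, use $p=1$ and the uniform policy, and let $s\downarrow0$. ∎

The iterates are continuous in $(Z_0,\dots,Z_n)$, uniformly in $z$. It therefore suffices to prove lower bounds in the two models.

### 3.2 Mass Representation

Let $g(x)=e^{-|x|^2/(2\sigma^2)}$, $\bar g(x)=\int g(x-y)U(dy)$ and $K(x,y)=g(x-y)/\bar g(x)$. Every $x$ lies in a cube of side $\sigma$ inside $\mathbb X$, so $e^{-d/2}\le B\bar g\le(2\pi)^{d/2}$. The same cube gives the lower bound in
$$K\le CB,\qquad\int K(x,y)\,U(dy)=1,\qquad cB\le\int K(x,y)^2\,U(dy)\le CB.\tag{3.1}$$

To handle the boundary of $\mathbb X$, we introduce two weight functions. The positive operator $K^*f(y)=\int f(x)K(x,y)U(dx)$ preserves integrals and fixes $\bar g$. Hence $(K^*)^i1\le\max\bar g/\min\bar g\le C$ for all $i$. It follows that
$$\varphi=p\sum_{i\ge0}(1-p)^i(K^*)^i1\qquad\text{and}\qquad h=K^*\varphi$$
are probability densities with respect to $U$, bounded by $C$. Since $\varphi=p+(1-p)h$, every bounded measurable $f$ satisfies
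$$E[h(X_k)f(X_{k+1})]=\int f\varphi\,dU.\tag{3.2}$$
In the point model we set $U=\delta_0$ and $M=K=h=\varphi=1$.

The kernel $\kappa((x,a),(y,a'))$ is a constant multiple of $g(x-y)(1+\lambda aa')$, where $\lambda=\tanh(1/(4\sigma^2))\in(0.24,1)$. Put $v_j=-Y_j/H\in[0,1]$, and define
$$N_k(x,a)=\sum_{j=1}^kw_{k,j}v_jK(x,X_{j-1})(1+\lambda aA_{j-1})=:F_k(x)+\lambda aG_k(x),$$
$$D_k(x,a)=\frac1{k+1}\sum_{i=0}^kK(x,X_i)(1+\lambda aA_i).$$
Then $q_k=-HN_k/D_k$, and (2.1) becomes
$$1-v_{k+1}=\gamma\big(1-V_k(X_{k+1})\big),\qquad V_k(x)=\min\Big\{1,\min_a\frac{N_k(x,a)}{D_k(x,a)}\Big\}.\tag{3.3}$$

We track the missing mass, the gap between the actions, and the normalized overestimate:
$$\Delta_k=1-\int EF_k\,\varphi\,dU,\qquad\Gamma_k=\int E|G_k|\,\varphi\,dU,\qquad\mathcal E_k=\int E[1-V_k]\,\varphi\,dU.$$
With $y_j=E[h(X_{j-1})(1-v_j)]\in[0,1]$, we have
$$\Delta_0=1,\qquad\Delta_k=(1-\alpha_k)\Delta_{k-1}+\alpha_ky_k,\qquad\Delta_k\ge\sum_{j\le k}w_{k,j}y_j\ge0.\tag{3.4}$$

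Both numbers $\Pi q_k(x,\pm1)+H$ are nonnegative, and the larger one equals $H(1-V_k(x))$. So for deterministic weights $\chi_k\ge0$ that sum to one,
$$E\Big\|\sum_k\chi_k\Pi q_k-q^*\Big\|\ge\frac H2\sum_k\chi_k\mathcal E_k.\tag{3.5}$$

### 3.3 Drift Inequality

In the block model, we remove the denominator and the current block from the target. Let $\hat N_k$ be the part of the sum $N_k$ with $j<t(k)$, and define $\hat v_{k+1}\in[0,1]$ by
$$1-\hat v_{k+1}=\gamma\big(1-\min\{1,\min_a\hat N_k(X_{k+1},a)\}\big).$$
The cost of this change is measured by
$$e_k=\sqrt{M/(k+1)}+b_k,\qquad b_k=B\sum_{j\le k}w_{k,j}(1-p)^{k-j}.$$
In the point model we set $b_k=0$.

**Lemma 2.** In the block model, $E|v_{k+1}-\hat v_{k+1}|\le Ce_k$.

*Proof.* For $N\ge0$ and $D>0$,
$$|\min\{1,N/D\}-\min\{1,N\}|\le\min\{1,|D-1|\}.\tag{3.6}$$
Condition on the refresh times, the $J_i$, and $(X_{k+1},S_{k+1})$. The blocks other than that of $k+1$ contribute independent centered terms to $(k+1)(D_k(X_{k+1},a)-1)$. By (3.1), a block with $l$ times in $[0,k]$ contributes variance at most $CBl^2$. The expected sum of the squares $l^2$ is at most
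$$\sum_{i,i'\le k}(1-p)^{|i-i'|}\le2(k+1)/p.$$
The block of $k+1$ contributes at most $CB/p=CM$ in expected absolute value. Hence $E|D_k(X_{k+1},a)-1|\le C\sqrt{M/(k+1)}+CM/(k+1)$, and so
$$E\min\{1,\max_a|D_k(X_{k+1},a)-1|\}\le C\sqrt{M/(k+1)}.\tag{3.7}$$
Finally, $0\le N_k-\hat N_k\le CB\sum_{j\ge t(k)}w_{k,j}$. The right side has mean $Cb_k$, because $P(t(k)\le j)=(1-p)^{k-j}$. ∎

The same variance computation gives (3.7) with a fixed $x$ in place of $X_{k+1}$, and also in the point model.

**Proposition 3.1** (Drift). In both models, for every schedule and every $k\ge0$,
$$y_{k+1}\ge\gamma(\Delta_k+\lambda\Gamma_k)-Ce_k,\qquad\mathcal E_k\ge\Delta_k-C\sqrt{M/(k+1)}.$$

*Proof.* We have $\min_aN_k=F_k-\lambda|G_k|$. So (3.6) and (3.7) give $\mathcal E_k\ge\Delta_k+\lambda\Gamma_k-C\sqrt{M/(k+1)}$. This proves the second claim. It also proves the first claim in the point model, where $y_{k+1}=\gamma\mathcal E_k$.

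In the block model, $v_j$ is a function of $Z_0,\dots,Z_{j-1}$ and $X_j$. Thus $\hat N_k$ is determined by $t(k)$ and the data before $t(k)$, so it is independent of $(X_k,X_{k+1})$. By (3.2) and $\hat N_k\le N_k$,
$$E[h(X_k)(1-\hat v_{k+1})]\ge\gamma\Big(1-\int E\min_a\hat N_k\,\varphi\,dU\Big)\ge\gamma(\Delta_k+\lambda\Gamma_k).$$
Lemma 2 and $h\le C$ complete the proof. ∎

## 4 Lower Bound

We now state the main result.

**Theorem 1** (Lower bound for every schedule). There are constants $c,H_0>0$, depending only on $d$, with the following property. Let $H\ge H_0$, $\sigma\in(0,1]$, $\tau\ge1$ and $\bar M=\min\{\tau\sigma^{-d},e^H\}$. For every schedule and every $n\ge1$, some instance in $\mathfrak M_\tau$ with all rewards equal to $-1$ satisfies
$$E\|\Pi q_n-q^*\|\ge c\min\Big\{H,\sqrt{\bar MH^5/n}\Big\}.$$
The same holds for any deterministic convex combination of $\Pi q_1,\dots,\Pi q_n$ in place of $\Pi q_n$, with $c$ replaced by $c/\log(e\bar M)$.

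*Remark 1.* The schedule may depend on $n$, $\gamma$, $\sigma$ and $\tau$, and it need not satisfy the Robbins–Monro conditions. The instance is chosen after the schedule, and for some schedules it uses a cube of side less than one. The bound concerns value estimation, since every policy is optimal in these instances. We have not tried to make $H_0$ small.

The proof has two ingredients. A long stretch of comparable stepsizes creates missing mass, and short stretches cannot restore it quickly. The first rests on the following estimate, which is proved in Appendix A.

**Proposition 4.1** (Gap between the actions). Consider the block model. Let $L\ge\max\{2,M\}$ be an integer, $\eta=1/L$ and $k\ge2L$. Suppose $\alpha_j\in(\eta/2,\eta]$ for $k-2L<j\le k$. Then $b_i\le2M\eta$ for $k-L\le i\le k$, and
$$\Gamma_k\ge\sqrt{M\eta}\,(c-C\Delta_k)-C\big(\sqrt{M/k}+M\eta\big).$$

**Lemma 3.** There is $T_0\ge4$, depending only on $d$, such that the following holds in the block model. Let $T_0\le T\le H$, let $L=1/\eta$ be an integer, and assume $T^2M\eta\le1$. If $\alpha_j\in(\eta/2,\eta]$ for at least $TL$ consecutive indices ending at $m$, then
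$$\Delta_m\ge cT\sqrt{M\eta}\qquad\text{and}\qquad b_m\le2M\eta.$$

*Proof.* Proposition 4.1 applies to every $k\in[m-TL/2,m]$, which gives the bound on $b_m$. For these $k$, we have $\sqrt{M/k}+M\eta\le3\sqrt{M\eta/T}$. Also, $1/H$ and $\sqrt{M\eta}$ are at most $1/T$. For large $T_0$, Proposition 3.1 therefore gives
$$y_{k+1}\ge(1-C/T)\Delta_k+c\sqrt{M\eta}.$$
By (3.4), $\Delta_{k+1}\ge(1-C\eta/T)\Delta_k+c\eta\sqrt{M\eta}$ for those $k$ that are less than $m$. Iterating $\lfloor TL/2\rfloor$ times from a nonnegative value proves the claim. ∎

*Proof of Theorem 1.* We first find a model in which
$$\mathcal E_n\ge c\min\{1,\bar MH^3/n\}^{1/2}.\tag{4.1}$$
We will choose a constant $T_*\ge T_0$, then an integer $k_1$, and then $H_0\ge16T_*$. The constants $c,C$ in the intermediate estimates do not depend on these choices. The constant $c_*$ may depend on $T_*$.

**Stepsize levels.** For $\ell\ge0$, define
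$$\eta_\ell=2^{-\ell},\qquad I_\ell=\{k\le n:\eta_\ell/2<\alpha_k\le\eta_\ell\},\qquad T_\ell=\min\Big\{\frac H{16},\ \max\{T_*,(\bar M\eta_\ell)^{-1/2}\}\Big\}.$$
The sets $I_\ell$ are consecutive intervals, possibly empty. Call level $\ell$ *long* if $\eta_\ell|I_\ell|\ge T_\ell$, and *short* otherwise. Let $\ell_0$ be the first level with $\eta_{\ell_0}\le T_*^{-2}$. Then
$$T_{\ell+i}\le2^{i/2}T_\ell\ \text{ for }i\ge0,\qquad T_\ell\le\eta_\ell^{-1/2}\ \text{ for }\ell\ge\ell_0.\tag{4.2}$$

**Decay over short levels.** Suppose $m\le n$ and every index in $(m,n]$ lies in a short level. Put $\Lambda_k=\prod_{j=m+1}^k(1-\alpha_j/H)$. Proposition 3.1 and (3.4) give $\Delta_k\ge(1-\alpha_k/H)\Delta_{k-1}-C\alpha_ke_{k-1}$. Hence
$$\mathcal E_n\ge\Lambda_n(\Delta_m-C\mathcal R),\qquad\mathcal R=\sum_{k=m+1}^n\frac{\alpha_ke_{k-1}}{\Lambda_k}+\frac{\sqrt{M/n}}{\Lambda_n}.\tag{4.3}$$

Each short level contributes a factor at least $15/16\ge2^{-1/8}$ to $\Lambda_k$. To bound $\Lambda_n$, split the short levels into three groups.

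- At most $CH$ levels have $\eta_\ell\ge1/(\bar MH^2)$, since $\bar M\le e^H$. Their thresholds $T_\ell$ sum to at most $CT_*H+4H$, so together they contribute a factor at least $c_*$.
- The levels with $\eta_\ell\le H/(16n)$ have total stepsize at most $H/16$, so together they contribute at least $15/16$.
- At most $1+\max\{0,\log_2(16n/(\bar MH^3))\}$ levels remain.

Therefore
$$\Lambda_n\ge c_*\min\{1,\bar MH^3/n\}^{1/8}.\tag{4.4}$$

**Case 1: some level $\ell\ge\ell_0$ is long.** Take the largest such $\ell$, and set
$$\eta=\eta_\ell,\qquad T=T_\ell,\qquad m=\max I_\ell,\qquad M=\min\{\bar M,1/(T^2\eta)\}.$$
By (4.2), $M\ge1$. We use the block model with this parameter. Lemma 3 gives $\Delta_m\ge cT\sqrt{M\eta}$ and $b_m\le2M\eta$.

We next bound $\mathcal R$. For $k\in I_{\ell+i}$ with $i\ge1$, we have
$$\alpha_k/\Lambda_k\le\bar\alpha_k:=2^{-7i/8}\eta,\qquad|I_{\ell+i}|\le2^{3i/2}T/\eta.$$
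Since $\sum_{k\in I}k^{-1/2}\le2\sqrt{|I|}$ for any set $I$ of positive integers,
$$\sum_{k=m+1}^n\bar\alpha_k\sqrt{M/k}\le2\sqrt{TM\eta}\sum_{i\ge1}2^{-i/8}\le C\sqrt{TM\eta}.$$
For the terms $b_{k-1}$, note that $b_k\le(1-p)b_{k-1}+B\alpha_k$, that $\bar\alpha_k$ is non-increasing, and that $\eta/p\le M\eta\le1$. Thus
$$\sum_{k=m+1}^n\bar\alpha_kb_{k-1}\le\frac{\eta b_m}p+M\sum_{j=m+1}^n\bar\alpha_j\alpha_j\le2M\eta+TM\eta\sum_{i\ge1}2^{-3i/8}\le C\sqrt{M\eta}.$$

Because level $\ell$ is long, $n\eta\ge T$. At most $\log_2(n\eta/T)$ later levels have $\eta_{\ell+i}>T/n$, and the other later levels have total stepsize at most $T\le H/16$. Hence
$$\Lambda_n\ge c\,(T/(n\eta))^{1/8}\ge c\,(T/(n\eta))^{1/2}.\tag{4.5}$$
In particular, the last term of $\mathcal R$ is at most $C\sqrt{M\eta/T}$.

Altogether $\mathcal R\le C\sqrt{TM\eta}$. Fix $T_*$ so large that the term $C\mathcal R$ in (4.3) is at most half the lower bound $cT\sqrt{M\eta}$ on $\Delta_m$. Then
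$$\mathcal E_n\ge c\,\Lambda_nT\sqrt{M\eta}.$$
If $M=1/(T^2\eta)$, then (4.4) yields (4.1). Otherwise $M=\bar M$ and $T<(\bar M\eta)^{-1/2}$, which forces $T=H/16$. In that case (4.5) yields $\mathcal E_n\ge c\sqrt{\bar MT^3/n}$, which again implies (4.1).

**Case 2: every level $\ell\ge\ell_0$ is short.** We use the point model. There $N_k/D_k\le(k+1)\max_{j\le k}v_j$, so induction in (3.3) gives $v_k\le(k+1)!/H$. Take $H_0\ge4(k_1+2)!$. Then $v_k\le1/4$ for $k\le k_1+1$. This gives $\mathcal E_n\ge1/2$ when $n\le k_1$, so assume $n>k_1$.

Let $k_*$ be the number of indices $k\le n$ with $\alpha_k>\eta_{\ell_0}$, and put $m=\max\{k_*,k_1\}$. We claim that $\Delta_m\ge\eta_{\ell_0}^2/10$ for large $k_1$. If $m=k_1$, then $\Delta_m\ge3/4$.

If $m=k_*>k_1$, note that $v_1,\dots,v_k$ and $A_0,\dots,A_{k-2}$ determine $G_k$ together with $A_{k-1}$, and that the terms of $G_k$ with $j<k$ are independent of $A_{k-1}$. So
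$$\Gamma_k\ge E[G_kA_{k-1}]=\alpha_k(1-y_k).$$
Also $\Delta_k\ge\alpha_ky_k$, so $\Delta_k+\lambda\Gamma_k\ge\lambda\alpha_k$. Proposition 3.1 gives
$$\Delta_m\ge\alpha_my_m\ge\eta_{\ell_0}\big(\gamma\lambda\eta_{\ell_0}-Ck_1^{-1/2}\big),$$
which proves the claim.

For $\ell\ge\ell_0$, we have $|I_\ell|\le2^{3\ell/2}$ by (4.2), and $\Lambda_k\ge2^{-\ell/8}$ for $k\in I_\ell$ with $k>m$. Using $b_k=0$ and (4.4),
$$\mathcal R\le\sum_{\ell\ge0}2^{-7\ell/8}\min\{2\cdot2^{3\ell/4},\,2^{3\ell/2}k_1^{-1/2}\}+c_*^{-1}k_1^{-3/8}.$$
The right side tends to zero as $k_1\to\infty$, by dominated convergence. Fix $k_1$ so large that $C\mathcal R\le\eta_{\ell_0}^2/20$. Then (4.3) and (4.4) give (4.1).

**Conclusion.** The last-iterate bound follows from (4.1), (3.5) and Lemma 1.

For averages, note that $M<\bar M$ in Case 1 forces $T=T_*$. So every model used above is the point model, the block model with $M=\bar M$, or a block model with $M=2^\ell/T_*^2\in[1,\bar M)$. This list does not depend on $n$ and has at most $3+\log_2\bar M$ members.

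For each $k\le n$, some member has $\mathcal E_k\ge c\min\{1,\bar MH^3/n\}^{1/2}$, and all members have $\mathcal E_k\ge0$. Summing (3.5) over the list shows that one member satisfies the claimed bound. Lemma 1 transfers the bound to $\mathfrak M_\tau$. ∎

## 5 Matching Upper Bound and the Role of Normalization

We now show that Theorem 1 is sharp, and identify the source of its extra factor $H$. The *reweighted algorithm* is (2.1) with one change: for $n\ge1$,
$$\mu_n=\sum_{j=1}^nw_{n,j}\delta_{Z_{j-1}}.$$
Its time and memory costs are those of the original.

**Theorem 2** (Upper bounds). Suppose Assumptions 1–2 hold and $\sigma\le1$. Use the schedule $\alpha_k=(1+20H)/(k+20H)$. For $n\ge1$ and $\delta\in(0,1)$, put $M=\tau/c_\wedge$ and $\iota=\log(en|\mathbb A|/(\sigma\delta))$. Each of the following holds with probability at least $1-\delta$.

(a) Q-Measure-Learning satisfies $\|\Pi q_n-q^*\|\le C\iota\sqrt{MH^5/n}$.

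(b) The reweighted algorithm satisfies $\|q_n-q^*\|\le C\iota\sqrt{MH^3(2+\operatorname{sp}(q^*))/n}$.

*Remark 2.* On $\mathfrak M_\tau$ we have $M\le C\tau\sigma^{-d}$. So (a) matches Theorem 1 up to a logarithm whenever $H\ge\max\{H_0,\log(\tau\sigma^{-d})\}$. Since $\operatorname{sp}(q^*)\le2H$, part (b) has horizon exponent at most 4. On the instances of Theorem 1 its exponent is 3. We do not claim that (b) is optimal.

We use the following Bernstein-type bound, proved in Appendix B by a standard blocking argument. Write $O_j=(Z_{j-1},R_j,X_j)$, and let $\mu_b[\phi]$ be the mean of $\phi(O_1)$ when $Z_0\sim\mu_b$.

**Lemma 4.** Let $\phi$ be measurable with $|\phi|\le1$. Let $u\in(0,1]$ and $m_1,\dots,m_{n+1}\in[0,\bar m]$ be deterministic. With probability at least $1-\delta$,
$$\sum_jm_j\big(\phi(O_j)-\mu_b[\phi]-u\mu_b[\phi^2]\big)\le C\bar m\,\tau\log(en)\log(e/\delta)/u.$$

*Proof of Theorem 2.* Put $\theta=20H$ and $\omega=2+\operatorname{sp}(q^*)\le4H$. Let $\Omega=4H^2$ in case (a) and $\Omega=\omega$ in case (b), so that $\Omega\ge\omega$. For a large constant $C_1$, define
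$$\zeta_k=C_1\iota\sqrt{MH/(k+1)},\qquad\rho_k=\zeta_k/\sqrt\Omega.$$
Call $k\le n$ *active* if $\rho_k\Omega<1/2$. An active $k$ has $\zeta_k<1/2$, and hence $k\ge\max\{\theta,H/c_\wedge\}$. For every $k\ge1$,
$$\max\{\alpha_k,1/(k+1)\}\,\tau\iota^2\le21\,\zeta_k^2c_\wedge/C_1^2.\tag{5.1}$$

**The weights.** Since $\alpha_1=1$, we have $\sum_jw_{k,j}=1$. Induction on $k$ gives
$$w_{k,j}=\alpha_k\prod_{i=j}^{k-1}\Big(1+\frac\theta i\Big)^{-1}\le\frac{\alpha_kj}{j+\theta(k-j)},\qquad\sum_j\frac{w_{k,j}}j\le\frac{1+1/\theta}k.$$
Let $w'_{k,j}=w_{k,j}(\sqrt{(k+1)/j}-1)$, which is at most $w_{k,j}(k+1-j)/(2j)$. For $k\ge\theta$, it follows that $\sum_jw'_{k,j}\le2/\theta$ and $\max_jw'_{k,j}\le\alpha_k/\theta$.

**The good event.** Let $v^*(x)=\max_aq^*(x,a)$ and $Y_j^*=R_j+\gamma v^*(X_j)$. Then $|Y^*_j-v^*(X_j)|\le2$. For fixed $z$, put $\xi_j=Y^*_j-q^*(z)$ and $\kappa_j=\kappa(z,Z_{j-1})$. Both are functions of $O_j$. We have $|\xi_j|\le\omega$, and the equation $q^*=\mathcal K\mathcal Tq^*$ says that $\mu_b[\kappa\xi]=0$.

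Let $\langle\cdot\rangle$ denote the average over $j\le k$ with weights proportional to $w_{k,j}\kappa_j$. We claim that with probability at least $1-\delta$, the following hold for all active $k$ and all $z$.

1. Both $\sum_jw_{k,j}\kappa_j$ and $\frac1{k+1}\sum_{j=1}^{k+1}\kappa_j$ differ from $c_{\mu_b}(z)$ by at most $\zeta_kc_{\mu_b}(z)/4$.
2. $\langle\sqrt{(k+1)/j}-1\rangle\le10/\theta$.
3. $2|\langle\xi_j\rangle|-\rho_k\langle\xi_j^2\rangle\le\rho_k\Omega$.

Each follows from Lemma 4 and (5.1) when $C_1$ is large. For item 1, take $\phi=\pm\kappa$ and $u=\zeta_k/8$. The denominator of $\langle\cdot\rangle$ is then at least $c_{\mu_b}(z)/2$. For item 2, take $\phi=\kappa$, $u=1$ and the weights $w'_{k,j}$. This gives $\sum_jw'_{k,j}\kappa_j\le5c_{\mu_b}(z)/\theta$.

For item 3, take $\phi=\kappa\cdot(\pm2\xi-\rho_k\xi^2)/(3\omega)$ and $u=\rho_k\omega/3$. Then $|\phi|\le\kappa|\xi|/\omega$, so $\mu_b[\phi]+u\mu_b[\phi^2]\le0$. Thus
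$$\sum_jw_{k,j}\kappa_j(\pm2\xi_j-\rho_k\xi_j^2)\le C\alpha_k\tau\iota^2/\rho_k\le\rho_k\Omega c_\wedge/2.$$

To obtain uniformity in $z$, note that $\kappa$ is $1/\sigma$-Lipschitz in the state and $q^*$ is $2H/(\sigma c_\wedge)$-Lipschitz. If some $k$ is active, then $H/c_\wedge\le n$, so each $\phi$ above is $Cn/\sigma$-Lipschitz in the state coordinate of $z$. Take a union bound over $k$, the actions, and a $\sigma/n^2$-net of $\mathbb X$. This makes the product of logarithms in Lemma 4 at most $C\iota^2$. Moving off the net changes its left side by at most $C\bar m$, which is absorbed. This proves the claim.

**The envelope.** Let $W(t)=20H\Omega-(t-\min q^*)^2$. All values of $q^*$, $v^*$ and $Y_j^*$ lie in the interval $|t-\min q^*|\le\omega$. On this interval, $16H\Omega\le W\le20H\Omega$ and $|W'|\le2\omega$.

On the good event, we prove by induction on $k\le n$ that
$$|\Pi q_k-q^*|\le\rho_kW(q^*),\qquad|\max_a\Pi q_k(\cdot,a)-v^*|\le\rho_kW(v^*).\tag{5.2}$$
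If $k$ is not active, as is the case for $k=0$, the right sides are at least $8H$ and (5.2) is trivial. If $k$ is active, the maps $t\mapsto t\pm\rho_kW(t)$ are non-decreasing on the interval, so the first inequality implies the second.

Fix an active $k$ and a point $z$. For $j\le k$, the induction hypothesis gives
$$|Y_j-Y_j^*|\le\gamma\rho_{j-1}W(v^*(X_j))\le\gamma\rho_kW(v^*(X_j))+20H\Omega\rho_k\big(\sqrt{(k+1)/j}-1\big).$$
Using $\gamma W\le W-16\Omega$ and $|Y_j^*-v^*(X_j)|\le2$,
$$\gamma W(v^*(X_j))\le W(Y_j^*)-12\Omega=W(q^*(z))+W'(q^*(z))\xi_j-\xi_j^2-12\Omega.$$
Average these bounds, and use $\rho_k|W'|\le1$ together with items 2 and 3:
$$|\langle Y_j\rangle-q^*(z)|\le2|\langle\xi_j\rangle|-\rho_k\langle\xi_j^2\rangle+\rho_kW(q^*(z))-2\rho_k\Omega\le\rho_kW(q^*(z))-\rho_k\Omega.$$

In case (b), $q_k(z)=\langle Y_j\rangle\in[-H,H]$. In case (a), item 1 and $|Y_j|\le H$ give $|q_k(z)-\langle Y_j\rangle|\le H\zeta_k\le\rho_k\Omega$. So (5.2) holds in both cases. At $k=n$ it bounds the error by $20H\sqrt\Omega\,\zeta_n$, which proves the theorem. ∎

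## 6 Estimating $Q^*$ with the Best Bandwidth

A larger bandwidth weakens the bound of Theorem 1, but it moves $q^*$ away from $Q^*$. We now resolve this tradeoff. Fix $\beta\in(0,1]$, and let constants in this section depend on $\beta$ as well as $d$.

Let $\mathfrak M_{\tau,\beta}$ consist of the instances in $\mathfrak M_\tau$ with $|Q^*(z)-Q^*(z')|\le\mathsf d(z,z')^\beta$. Call a schedule *admissible* if $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

We use two results of Wang (2026a). By its Theorem 1, $\|q_n-q^*\|\to0$ almost surely under Assumptions 1–2 and an admissible schedule. By its Theorem 2, every instance in $\mathfrak M_{\tau,\beta}$ satisfies
$$\|Q^*-q^*\|\le H\sup_z\frac{\int\mathsf d(z,u)^\beta\kappa(z,u)\,\mu_b(du)}{c_{\mu_b}(z)}.\tag{6.1}$$

Let $n^*(\varepsilon)$ be the least $n$ for which some bandwidth $\sigma>0$ and some admissible schedule give $\sup_{k\ge n}E\|\Pi q_k-Q^*\|\le\varepsilon$ on all of $\mathfrak M_{\tau,\beta}$.

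**Theorem 3** (Sample complexity under the best tuning). Let $H\ge H_0$, $0<\varepsilon\le cH$ and $\tau(H/\varepsilon)^{d/\beta}\le e^H$. Put $n_\varepsilon=\tau H^{5+d/\beta}\varepsilon^{-2-d/\beta}$. Then Q-Measure-Learning satisfies
$$c\,n_\varepsilon\le n^*(\varepsilon)\le C\,n_\varepsilon\log^2n_\varepsilon.$$
If also $\varepsilon\le1$, the corresponding quantity for the reweighted algorithm is at most $CH^{-2}n_\varepsilon\log^2n_\varepsilon$.

*Proof.* **Lower bound.** Fix a bandwidth and a schedule that attain $n^*(\varepsilon)$. Put $\bar\sigma=\min\{\sigma,1\}$, $b=\bar\sigma^\beta/20$ and $N=20/\bar\sigma$. Take i.i.d. uniform states on $[0,1]^d$, the uniform policy, and the reward $r(x,a)=ab\cos(Nx_1)$. Both $r$ and $\mathcal Kr$ are odd in $a$, so
$$Q^*=r+\gamma H\int|r|\,d\mu_b,\qquad q^*=\mathcal Kr+\gamma H\int|\mathcal Kr|\,d\mu_b.$$
This instance lies in $\mathfrak M_{\tau,\beta}$, because $b\min\{2,Nt\}\le t^\beta$ for $t\ge0$ and $2b\le1$.

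For $x\in[0,1]$, integration by parts gives
$$\Big|\int_0^1e^{-(x-y)^2/(2\sigma^2)}\cos(Ny)\,dy\Big|\le3/N.$$
The same integral without the cosine is at least $e^{-1/2}\bar\sigma$. Hence $|\mathcal Kr|\le b/4$. On the other hand, $|\cos|\ge\cos^2$ gives $\int|r|\,d\mu_b\ge b(1/2-1/80)$. Averaging $Q^*-q^*$ over the two actions yields $\|Q^*-q^*\|\ge\gamma Hb/5$.

Letting $k\to\infty$ in the definition of $n^*(\varepsilon)$ shows that $\|Q^*-q^*\|\le\varepsilon$. Since $\varepsilon\le cH$, this forces $\sigma<1$ and $\sigma^\beta\le C\varepsilon/H$. Thus $\bar M\ge c\tau(H/\varepsilon)^{d/\beta}$. The instances of Theorem 1 have constant $Q^*=q^*$, so they belong to $\mathfrak M_{\tau,\beta}$. That theorem now gives $n^*(\varepsilon)\ge c\,n_\varepsilon$.

**Upper bounds.** We have $\mathsf d^\beta\kappa\le C\sigma^\beta e^{-\mathsf d^2/(4\sigma^2)}$. So the numerator in (6.1) is at most $C\sigma^\beta\min\{1,\sigma/s\}^d$, and $\|Q^*-q^*\|\le CH\sigma^\beta$. Choose $\sigma=(c\varepsilon/H)^{1/\beta}$ to make this at most $\varepsilon/2$. Theorem 2(a) with $\delta=1/(2k)$ gives
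$$E\|\Pi q_k-Q^*\|\le\frac\varepsilon2+C\log(2k/\sigma)\sqrt{\tau\sigma^{-d}H^5/k}+\frac Hk.$$
This is at most $\varepsilon$ for $k\ge Cn_\varepsilon\log^2n_\varepsilon$. For $\varepsilon\le1$, we have $\operatorname{sp}(q^*)\le\sqrt{d+1}+1$, so Theorem 2(b) gives the same bound for the reweighted algorithm with $H^3$ in place of $H^5$. ∎

# Appendices

## A Proof of Proposition 4.1

For $k-L\le i\le k$, split the sum $b_i$ at $j=i-L$. This gives
$$b_i\le B\eta/p+B(1-p)^L\le M\eta+B/(pL)=2M\eta.$$
Hence $e_i\le C\bar e$ for these $i$, where $\bar e=\sqrt{M/k}+M\eta$.

**A bounded test function.** Let $\mathcal B$ be the set of refresh times in $[k-L,k-1]$, so that $E|\mathcal B|=pL$. For a small constant $c_0\in(0,1]$, define
$$\Xi(x)=\sum_{t\in\mathcal B}K(x,X_t)S_t,\qquad\vartheta=\frac{c_0}{\sqrt{BpL}}.$$
Then $\vartheta B=c_0\sqrt{M\eta}\le c_0$. By (3.1), we may assume $\vartheta K\le1$. Since $|\sin|\le1$,
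$$\Gamma_k\ge\sum_{j\le k}w_{k,j}\int E\big[v_jK(x,X_{j-1})A_{j-1}\sin(\vartheta\Xi(x))\big]\varphi(x)\,U(dx).\tag{A.1}$$

**Older blocks.** Let $\mathsf E_j$ be the event that $t(j-1)\in\mathcal B$. Outside this event, all times in $\mathcal B$ exceed $j-1$. Given the refresh times, $v_jK(x,X_{j-1})A_{j-1}$ then does not depend on the signs $(S_t)_{t\in\mathcal B}$, while $\sin(\vartheta\Xi)$ is odd in those signs. So only $\mathsf E_j$ contributes to the $j$th term. In particular, the terms with $j\le k-L$ vanish.

**Recent blocks.** Let $j>k-L$. Since $\int K(x,y)\varphi(x)U(dx)=h(y)\le C$, Lemma 2 lets us replace $v_j$ by $\hat v_j$ in the $j$th integral at a cost of $C\bar e$.

On $\mathsf E_j$, write $t=t(j-1)$, $K_j=K(x,X_{j-1})$ and $\Xi'=\Xi(x)-K_jS_t$. None of $\hat v_j$, $K_j$ and $\Xi'$ depends on $S_t$ or $J_{j-1}$. Averaging over these two signs turns the integrand into
$$\tfrac12\hat v_jK_j\sin(\vartheta K_j)\cos(\vartheta\Xi').$$
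Now use $\vartheta K_j/2\le\sin(\vartheta K_j)\le\vartheta K_j$ and $\hat v_j\cos(\vartheta\Xi')\ge1-(1-\hat v_j)-\vartheta^2\Xi'^2/2$. The integrand is at least
$$\frac\vartheta4K_j^2-\frac\vartheta2K_j^2(1-\hat v_j)-\frac{\vartheta^3}4K_j^2\Xi'^2.$$

We take expectations on $\mathsf E_j$ and integrate against $\varphi\,dU$.

- By (3.1), the first term gives at least $c\vartheta B\,P(\mathsf E_j)$.
- Since $K_j^2\le CBK_j$, Lemma 2 bounds the size of the second term by $C\vartheta B(y_j+C\bar e)$.
- Given the refresh times, $\Xi'$ is independent of $K_j$ and has second moment at most $CB|\mathcal B|$. So the size of the third term is at most $C\vartheta^3B^2pL=Cc_0^2\vartheta B$.

**Summation.** For $k-L/2\le j\le k$, we have $w_{k,j}\ge\eta/4$. For these $j$, we also have $P(\mathsf E_j)\ge1-e^{-pL/2}\ge1-e^{-1/2}$, because $pL\ge B\ge1$. Hence $\sum_jw_{k,j}P(\mathsf E_j)\ge c$.

Substituting into (A.1) and using (3.4),
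$$\Gamma_k\ge c_0\sqrt{M\eta}\,(c-Cc_0^2-C\Delta_k)-C\bar e.$$
Choosing $c_0$ with $Cc_0^2\le c/2$ proves the proposition. ∎

## B Proof of Lemma 4

Let $(\mathcal F_j)$ be the filtration of the data, and put $t=1+\tau\lceil\log_2(n+1)\rceil$. For $j\ge t$, Assumption 2 shows that the conditional law of $O_j$ given $\mathcal F_{j-t}$ differs from its stationary law by at most $1/(n+1)$ on every event.

Put $s_j=um_j/\bar m\le u$ and $\psi_j=s_j(\phi(O_j)-\mu_b[\phi]-u\mu_b[\phi^2])$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$E[e^{s_j\phi(O_j)}\mid\mathcal F_{j-t}]\le1+s_j\mu_b[\phi]+s_ju\,\mu_b[\phi^2]+\frac e{n+1}.$$
Therefore $E[e^{\psi_j}\mid\mathcal F_{j-t}]\le e^{e/(n+1)}$ for $j\ge t$.

Let $\Sigma_i$ be the sum of the $\psi_j$ over $j\equiv i\pmod t$. Each residue class contains at most one index below $t$, and that index has $\psi_j\le2$. Successive conditioning gives $Ee^{\Sigma_i}\le e^{2+e}\le e^5$. By convexity,
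$$E\exp\Big(\frac1t\sum_j\psi_j\Big)\le\frac1t\sum_{i=0}^{t-1}Ee^{\Sigma_i}\le e^5.$$
By Markov's inequality, $\sum_j\psi_j\le t(5+\log(1/\delta))$ with probability at least $1-\delta$. Multiplying by $\bar m/u$ completes the proof. ∎
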